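# Limits of Post-Processing for Optimized Linear Query Strategies under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(\epsilon,\delta)$-differential privacy, the strategy that minimizes the squared error of the matrix mechanism can be found by convex optimization. This optimization ignores the fact that a database is a collection of $N$ records. A common remedy, suggested by Yuan, Yang, Zhang and Hao for their solver COA, is to measure the optimal strategy and then post-process the noisy answers.

This paper determines how far the remedy can go when the post-processor is unrestricted. For every workload, if $\epsilon<1$, $N\ge 1/\epsilon$ and $\delta\le 1/(15N)$, post-processing reduces the error to the *geometric mean* of its original value and the least error of any private mechanism, up to factors logarithmic in the domain size and $1/\delta$. On some workloads no post-processor beats this mean by more than a constant factor. As a result, optimizing the strategy can do harm. Fix the privacy parameters and a small constant accuracy. For $m$ counting queries over $m^3$ cells, an optimal strategy with the best post-processor needs $\Theta((m\log m)^{1/4})$ records in the worst case, while the unoptimized Gaussian mechanism with least squares needs $O(\sqrt{\log m})$. For all $k$-way marginals of $d$ binary attributes, with $k\ge3$ fixed and $N$ public, the two numbers are $\Theta(d^{\max(3,k-1)/4})$ and $O(\sqrt d)$.

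## 1. Introduction

Differential privacy [2] limits what released aggregates reveal about any one record. The matrix mechanism [4] answers a batch of linear queries, the *workload*, by adding noise to another batch, the *strategy*, and combining the noisy answers linearly. Yuan et al. [1] write the search for the best strategy under Gaussian noise as a convex program, and solve it with a Newton-type algorithm called COA.

The error of an optimal strategy does not depend on the data, so data-dependent mechanisms can beat it. In Section 5.6 of [1], the authors propose to address this by post-processing, and leave the question open. Optimizing first and post-processing afterwards is also used in practice [9, 10, 11]. The recipe looks safe, since the first step is optimal and the second costs no privacy.

However, the two steps can work against each other. Consider a workload with a large table of counts by postal code and a small table of counts by smoking status. The large table dominates the error, so the optimizer gives it almost the whole privacy budget. On a small database that table is sparse, and post-processing removes most of its noise. What remains is the error of the small table, which was hardly measured.

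This paper gives tight bounds on this effect.

- **Arbitrary workloads.** For $N\ge1/\epsilon$ and $\delta\le1/(15N)$, post-processing always reaches the geometric mean of the unprocessed error and the best private error, up to logarithmic factors. This cannot be improved. On workloads of rank $r$, the worst ratio to the best private error is $r^{2/5}$, again up to logarithmic factors (Theorems 1 and 2).
- **Counting queries.** For $m$ queries over $n\ge m^3$ cells and accuracy $\alpha\le1/8$, we find the worst-case number of records needed by the best $(1+\eta)$-approximate strategy, for every $\eta\in[0,1]$, up to an absolute constant (Theorem 3).
- **Marginals.** For fixed $k\ge3$ and small constant accuracy, we find the number of records needed by the exactly optimal strategy for binary $k$-way marginals. It is polynomially larger than the number needed without optimization (Theorem 4).

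The lower bounds are information-theoretic, so they apply to every present or future reconstruction method.

Section 2 gives definitions and reviews earlier work. Section 3 develops the tools. Section 4 treats general workloads and counting queries, and Section 5 treats marginals. Section 6 concludes. All proofs are in the **Appendix**, and Table 1 lists the main symbols.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $W$, $w_j$ | Nonzero $m\times n$ workload matrix and its columns |
| $A$ | Strategy matrix |
| $N$ | Number of records |
| $\lVert\cdot\rVert_{2,\infty}$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Largest column length, Frobenius norm, nuclear norm |
| $\Gamma(W)$ | Optimal value of the strategy program |
| $\Lambda$, $L$ | $\ln(2/\delta)$ and $\ln(2n)$ |
| $\sigma$ | Noise scale $\sqrt{2\Lambda}/\epsilon$ |
| $c$, $C$ | Positive constants, absolute unless stated otherwise |

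## 2. Background

### 2.1 Preliminaries

A database is a vector $x\in\mathbb Z_{\ge0}^n$ of unit counts. Two databases are neighbors if one arises from the other by adding a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. We assume $0<\epsilon,\delta<1$ throughout, so $\sigma\ge1$.

A *strategy* for $W$ is a matrix $A$ with $\|A\|_{2,\infty}\le1$ and $W=WA^\dagger A$. Measuring it means releasing
$$y=Ax+\sigma b,$$
where $b$ is a standard Gaussian vector. This release is $(\epsilon,\delta)$-differentially private [3]. The matrix mechanism outputs $WA^\dagger y$, with expected squared error $\sigma^2J(A)$, where $J(A)=\|WA^\dagger\|_F^2$. The least value of $J$ is
$$\Gamma(W)=\min\{\|B\|_F^2:\ W=BA,\ \|A\|_{2,\infty}\le1\}.\tag{1}$$

With $X=A^TA$ and $V=W^TW$, this is the program of [1], which minimizes $\langle X^{-1},V\rangle$ subject to $\operatorname{diag}(X)\le\mathbf 1$. For singular $V$, that paper adds $\theta I$ to $V$ and sends $\theta$ to zero. Program (1) is the limit.

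We call $A$ *$\eta$-optimal* if $J(A)\le(1+\eta)\Gamma(W)$, and *optimal* if this holds with $\eta=0$. The function $\sqrt\Gamma$ is a norm, as one sees by stacking factorizations. We also use the standard bounds (see [5, 6])
$$\max\{\|W\|_{2,\infty}^2,\ \|W\|_*^2/n\}\le\Gamma(W)\le\operatorname{rank}(W)\,\|W\|_{2,\infty}^2.\tag{2}$$

**Definition 1.** Let $\mathcal D_N$ be the set of databases with at most $N$ records. Define
$$\begin{aligned}
\mathrm{raw}&=\sigma^2\,\Gamma(W),\\
\mathrm{post}(A,N)&=\inf_f\ \max_{x\in\mathcal D_N}\mathbb E\|f(Ax+\sigma b)-Wx\|^2,\\
\mathrm{opt}(N)&=\inf_{\mathcal M}\ \max_{x\in\mathcal D_N}\mathbb E\|\mathcal M(x)-Wx\|^2 .
\end{aligned}$$
Here $f$ ranges over all randomized maps into $\mathbb R^m$, and $\mathcal M$ over all $(\epsilon,\delta)$-differentially private mechanisms. We define $\mathrm{post}^=(A,N)$ in the same way, using databases with exactly $N$ records.

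The map $f$ may depend on $W$, $A$, $N$ and $\sigma$, and its running time is unlimited. Clearly $\mathrm{post}^=\le\mathrm{post}$.

**Definition 2.** The *sample complexity* $\mathrm{sc}(A,\alpha)$ is the least $N_0$ such that $\mathrm{post}(A,N)\le\alpha^2N^2m$ for all $N\ge N_0$. We define $\mathrm{sc}^=(A,\alpha)$ in the same way from $\mathrm{post}^=$.

Thus $\alpha$ is the root mean squared error per query, as a fraction of $N$.

### 2.2 Existing Solutions

**Optimal Strategies.** Li and Miklau [5] prove the nuclear norm bound in (2) and study when it is attained. Edmonds, Nikolov and Ullman [6] show that factorization mechanisms are optimal up to constants for sufficiently large databases. For marginals, Xiao et al. [7] and Lebeda, Nikolov and Tang [8] compute exactly optimal strategies. These guarantees do not cover post-processing on small databases.

**Post-Processing Methods.** Lee, Wang and Kifer [9] and McKenna, Sheldon and Miklau [10] fit constrained models to noisy measurements. Mullins et al. [11] impose non-negativity on the measurements of [7], and report lower error in experiments. Section 5 limits every method applied to those measurements.

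**Projection Mechanism.** The closest work is by Nikolov, Talwar and Zhang [12] and Nikolov [13]. They keep the noisy answers on one subspace and apply least squares on its complement. With noise designed for this estimator, they come within polylogarithmic factors of $\mathrm{opt}(N)$. In particular, [13] minimizes a Ky Fan norm of the noise covariance, whereas Program (1) minimizes its trace.

We use their estimator in Lemma 2, but the covariance is imposed on us by Program (1). To our knowledge, the resulting loss has not been bounded before, from above or below.

For entries in $[0,1]$, the simplest case of their method measures $W/\|W\|_{2,\infty}$ and projects the answers (Lemma 6). We call this the *plain mechanism*. Its sample complexity is $O(\sigma\sqrt L/\alpha^2)$.

**Lower Bound Techniques.** The workload in Theorem 3 combines Hadamard queries with one-way marginals, in the manner of [14, 15]. Theorem 4 uses priors with matching moments, a standard device in functional estimation [16].

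## 3. Properties of Optimal Strategies

**First-order condition.** Moving a little budget from an optimal strategy to another measurement cannot help. This constrains the covariance of the noise.

**Lemma 1.** *Let $A$ be optimal, $B=WA^\dagger$ and $\Sigma=BB^T$. If $\|DW\|_{2,\infty}\le1$, then $\|D\Sigma\|_F^2\le\Gamma(W)$. Consequently, for all orthogonal projections $P$ and $Q$,*
$$\operatorname{tr}(P\Sigma)\le\sqrt{\Gamma(PW)\,\Gamma(W)},\qquad\|Q\Sigma\|_F^2\le\|QW\|_{2,\infty}^2\,\Gamma(W).$$

The first of these two inequalities is the source of the geometric mean.

**Error after post-processing.** The next lemma turns any split of the answer space into an estimator.

**Lemma 2.** *Let $A$ be optimal, let $P$ be an orthogonal projection, and let $\rho=\|(I-P)W\|_{2,\infty}$. Then*
$$\mathrm{post}(A,N)\le\sigma^2\sqrt{\Gamma(PW)\,\Gamma(W)}+3\left(\sigma^4N^2\rho^4\,\Gamma(W)\,L\right)^{1/3}.$$

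**Comparison with arbitrary mechanisms.** Every accurate private mechanism yields a good split. A version with logarithmic losses follows from [13]. We give a direct proof that loses only a constant.

**Lemma 3.** *Let $N\ge1/\epsilon$, $\delta\le1/(15N)$ and $h=\lfloor N/\lceil1/\epsilon\rceil\rfloor$. There is an orthogonal projection $P$ with*
$$\Gamma(PW)+h\,\|(I-P)W\|_{2,\infty}^2\le C\epsilon^2\,\mathrm{opt}(N).$$

**Budget left for an easy workload.** Suppose that records are pairs $(u,v)\in U_1\times U_2$. Let $W_1$ be a workload on $U_1$ and $W_2$ a workload on $U_2$. We write $W_1\sqcup W_2$ for the workload that asks both.

**Lemma 4.** *Let $A$ be $\eta$-optimal for $W_1\sqcup W_2$, with columns $a_{uv}$, and let $\bar a_u$ be the average of $a_{uv}$ over $v$. For some $u\in U_1$,*
$$\frac1{|U_2|}\sum_v\|a_{uv}-\bar a_u\|^2\le\eta+2\sqrt{\Gamma(W_2)/\Gamma(W_1)}.$$

So when $W_1$ is much harder than $W_2$, every near-optimal strategy is almost blind to $v$ for some value of $u$.

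## 4. Tight Bounds for Post-Processing

### 4.1 Arbitrary Workloads

**Theorem 1. Geometric Mean Upper Bound.** *Let $N\ge1/\epsilon$ and $\delta\le1/(15N)$. For every workload of rank $r$ and every optimal strategy $A$,*
$$\mathrm{post}(A,N)\le C\left(\Lambda^{1/2}+(\Lambda L)^{1/4}\right)\sqrt{\mathrm{raw}\cdot\mathrm{opt}(N)}$$
*and*
$$\mathrm{post}(A,N)\le C\,\Lambda L^{1/3}\,r^{2/5}\,\mathrm{opt}(N).$$

Both bounds are matched by the example in the introduction. Let $W_1$ be the $q\times q$ identity matrix. Let $W_2$ consist of $t$ copies of the query "$v=1$" on $U_2=\{0,1\}$.

**Theorem 2. Geometric Mean Lower Bound.** *Let $q$ be sufficiently large, let $q^{1/5}(\ln q)^{2/5}\le t\le q/6^4$, and let $N=\lfloor\sigma(q/t)^{1/4}/3\rfloor$. For the workload $W_1\sqcup W_2$ and every optimal strategy $A$,*
$$\mathrm{raw}=\Theta(\sigma^2q),\qquad\mathrm{opt}(N)=O(\sigma^2t),\qquad\mathrm{post}^=(A,N)=\Omega(\sigma^2\sqrt{qt}).$$

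It follows that $\mathrm{post}(A,N)\ge c\sqrt{\mathrm{raw}\cdot\mathrm{opt}(N)}$. The rank is $r=q+1$, so the smallest allowed $t$ gives
$$\mathrm{post}(A,N)/\mathrm{opt}(N)=\Omega\big(r^{2/5}/\ln^{1/5}r\big).$$
With $\epsilon=1/2$ and $\delta=1/q$, the hypotheses of Theorem 1 hold, and $\Lambda$ and $L$ are $O(\ln r)$. Hence both parts of Theorem 1 are tight up to logarithmic factors.

### 4.2 Counting Queries

A solver may stop before it reaches the optimum, so we now allow $\eta>0$. For $0\le\eta\le1$ and $0<\alpha\le1/8$, put
$$N^*=\sigma\cdot\min\left\{\frac{\sqrt m}{\alpha},\ \ \frac{(mL)^{1/4}}{\alpha^{3/2}},\ \ \frac{\sqrt{L/\eta}}{\alpha^2}\right\}.$$
The last term is infinite when $\eta=0$.

**Theorem 3. Sample Complexity of Counting Queries.**

*(i) Every $W\in[0,1]^{m\times n}$ has an $\eta$-optimal strategy with $\mathrm{sc}(A,\alpha)\le CN^*$. If $\eta=0$, every optimal strategy satisfies this bound.*

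*(ii) If $m\ge8$ and $n\ge m^3$, there is a $W\in\{0,1\}^{m\times n}$ for which every $\eta$-optimal strategy has $\mathrm{sc}^=(A,\alpha)\ge cN^*$.*

We make three observations.

1. The middle term is the geometric mean of $\sigma\sqrt m/\alpha$, the bound without post-processing, and $\sigma\sqrt L/\alpha^2$, the bound for the plain mechanism.
2. For $n=m^3$ and fixed $\alpha$ and $\sigma$, an optimal strategy can need exponentially more records than the plain mechanism.
3. The loss comes from insisting on optimality. Giving a constant share of the budget to the plain mechanism removes it. For $n=m^3$ and fixed $\alpha$, part (ii) shows that a constant-factor sacrifice in the objective is also necessary.

## 5. Marginal Workloads

The workloads above were built to be hard. We now turn to a standard one. Records are vectors $u\in\{\pm1\}^d$. For every set $S$ of $k$ attributes and every $a\in\{\pm1\}^S$, the workload counts the records with $u_S=a$. Thus $n=2^d$ and $m=2^k\binom dk$. In this section $k$ is fixed, and constants may depend on $k$ and $\alpha$.

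Write $u^T=\prod_{i\in T}u_i$ for a set $T$ of attributes. For $0\le j\le k$, define the unit vector
$$\phi_j(u)=\binom dj^{-1/2}(u^T)_{|T|=j}.$$
Let $p_0,\dots,p_k$ sum to one, with $p_j$ proportional to $\binom dj\binom{d-j}{k-j}^{1/2}$. Then
$$p_j=\Theta\big(d^{-(k-j)/2}\big).\tag{3}$$
Let $\Phi$ be the matrix with columns $\Phi(u)=(\sqrt{p_j}\,\phi_j(u))_{j=0}^k$.

The optimality of this strategy is known [7, 8]. We also need its uniqueness.

**Lemma 5.** *The strategy $\Phi$ is optimal, and every optimal strategy satisfies $A^TA=\Phi^T\Phi$.*

The vector $A^Ty$ is a sufficient statistic for $x$, and its law depends on $A$ only through $A^TA$. So all optimal strategies carry the same information.

**Theorem 4. Sample Complexity of Marginals.** *Fix $k\ge3$. There is an $\alpha_k>0$ such that, for each fixed $\alpha\in(0,\alpha_k]$ and all sufficiently large $d$, every optimal strategy satisfies*
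$$\mathrm{sc}(A,\alpha)=\Theta\big(\sigma d^{k/4}\big),\qquad\mathrm{sc}^=(A,\alpha)=\Theta\big(\sigma d^{\max(3,\,k-1)/4}\big).$$

The plain mechanism needs only $O(\sigma\sqrt d)$ records for every fixed $k$. For $k=2$, our upper bound proof gives $O(\sigma\sqrt d)$ for the optimal strategy too. Among marginals, the experiments in [1] use only two-way ones, and in the binary case the gap first opens at $k=3$.

The cause is visible in (3). The low Fourier levels receive a vanishing share of the budget, yet they can carry a constant share of the answer. One might hope to infer them from the well-measured high levels, using non-negativity. The proof constructs distributions on databases for which this is impossible.

## 6. Conclusions and Future Work

On a logarithmic scale, post-processing an optimal strategy recovers half of the distance to the best private mechanism. Under the hypotheses of Theorem 1, this is both guaranteed and best possible, up to logarithmic factors. Further progress in the worst case requires changing the measurements.

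Three questions remain. (i) Can the logarithmic factors in Theorem 1 be removed? (ii) Theorem 4 treats exactly optimal strategies at constant accuracy. How does the answer depend on $\alpha$ and $\eta$? (iii) Our estimator for marginals projects onto a polytope with exponentially many vertices. What can be achieved in time polynomial in $d$?

# Appendix

## A. Technical Proofs

We begin with three standard facts. The first is the projection lemma used in [12, 13].

**Lemma 6.** *Let $\mathcal K=N\cdot\operatorname{conv}\{\pm w_1,\dots,\pm w_n\}$ with $\|w_j\|\le\rho$. Let $v\in\mathcal K$, and let $\zeta$ be a centered Gaussian vector with covariance at most $\tau I$. The point $\hat v\in\mathcal K$ nearest to $v+\zeta$ satisfies $\mathbb E\|\hat v-v\|^2\le N\rho\sqrt{2\tau L}$.*

*Proof.* Optimality of $\hat v$ gives $\|\hat v-v\|^2\le\langle\zeta,\hat v-v\rangle$. The expectation of the right side is at most $N\,\mathbb E\max_j|\langle\zeta,w_j\rangle|$. This is a maximum of $2n$ centered Gaussians of variance at most $\tau\rho^2$. ∎

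**Lemma 7.** *Let $z$ be uniform on $\{\pm1\}^r$, let $x$ be a random database depending on $z$, and let $y=Ax+\sigma b$. For every fixed vector $a$ and every estimator $\hat z(y)$,*
$$\mathbb E\|\hat z-z\|^2\ge r-\mathbb E\|Ax-a\|^2/\sigma^2.$$

*Proof.* Compare the law of $y$ given $x$ with $\mathcal N(a,\sigma^2I)$. This bounds the mutual information:
$$I(z;y)\le I(x;y)\le\mathbb E\|Ax-a\|^2/(2\sigma^2).$$
Let $\mu_i=\mathbb E[z_i\mid y]$. Pinsker's inequality gives $I(z_i;y)\ge\mathbb E\mu_i^2/2$, and independence gives $\sum_iI(z_i;y)\le I(z;y)$. The least squared error is $r-\sum_i\mathbb E\mu_i^2$. ∎

Norms of tensors are Euclidean, and TV denotes total variation distance.

**Lemma 8.** *For bounded random vectors $Z$ and $Z'$ independent of $b$,*
$$4\,\mathrm{TV}(Z+\sigma b,\,Z'+\sigma b)^2\le\sum_{q\ge1}\frac{\|\mathbb EZ^{\otimes q}-\mathbb EZ'^{\otimes q}\|^2}{q!\,\sigma^{2q}}.$$

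*Proof.* Relative to $\gamma=\mathcal N(0,\sigma^2I)$, the vector $Z+\sigma b$ has density
$$f_Z(y)=\mathbb E\exp\big((\langle Z,y\rangle-\|Z\|^2/2)/\sigma^2\big).$$
Taking $Z$ and $Z'$ independent, we get $\int f_Zf_{Z'}\,d\gamma=\mathbb E\exp(\langle Z,Z'\rangle/\sigma^2)$. Expanding the exponential shows that the sum in the lemma equals $\|f_Z-f_{Z'}\|^2_{L^2(\gamma)}$. This is at least the squared $L^1(\gamma)$ distance. ∎

**Proof of Lemma 1.** For $0<t<1$, put
$$A_t=\begin{pmatrix}\sqrt{1-t}\,A\\ \sqrt t\,DW\end{pmatrix},\qquad B_t=\begin{pmatrix}\dfrac{(I-t\Sigma D^TD)B}{\sqrt{1-t}}&\ \sqrt t\,\Sigma D^T\end{pmatrix}.$$
Then $B_tA_t=W$ and $\|A_t\|_{2,\infty}\le1$. Since $\operatorname{tr}\Sigma=\Gamma(W)$,
$$\Gamma(W)\le\|B_t\|_F^2=\Gamma(W)+t\left(\Gamma(W)-\|D\Sigma\|_F^2\right)+O(t^2).$$
Letting $t\to0$ proves the first claim. Taking $D$ proportional to $Q$ gives the bound on $\|Q\Sigma\|_F$.

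Next let $PW=B'A'$ be an optimal factorization, and put $D=B'^\dagger P$. The matrix $DW=B'^\dagger B'A'$ has columns of length at most one, and $B'DW=PW$. The range of $\Sigma$ lies in the range of $W$, so $B'D\Sigma=P\Sigma$. Hence
$$\operatorname{tr}(P\Sigma)\le\|B'\|_F\|D\Sigma\|_F\le\sqrt{\Gamma(PW)\Gamma(W)}.\qquad∎$$

**Proof of Lemma 2.** The vector $z=By$ has mean $Wx$ and covariance $\sigma^2\Sigma$. Put $Q=I-P$. If $\rho=0$, output $Pz$ and apply Lemma 1.

Otherwise fix $\tau>0$. Let $Q_1$ be the spectral projection of $Q\Sigma Q$ for the eigenvalues above $\tau$, and let $Q_2=Q-Q_1$. By Lemma 1,
$$\operatorname{tr}(Q_1\Sigma)\le\|Q\Sigma Q\|_F^2/\tau\le\rho^2\Gamma(W)/\tau.$$
Output $(P+Q_1)z$ plus the projection of $Q_2z$ onto $N\cdot\operatorname{conv}\{\pm Q_2w_j\}$. The covariance of $Q_2z$ is at most $\sigma^2\tau I$. By Lemmas 1 and 6, the error is at most
$$\sigma^2\sqrt{\Gamma(PW)\Gamma(W)}+\sigma^2\rho^2\Gamma(W)/\tau+N\sigma\rho\sqrt{2\tau L}.$$
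Choose $\tau$ so that the last two terms are equal. Each then equals $(2\sigma^4N^2\rho^4\Gamma(W)L)^{1/3}$, and $2^{4/3}<3$. ∎

**Proof of Lemma 3.** Let $\mathcal M$ be private with error at most $\omega$ on $\mathcal D_N$. Put $g=\lceil1/\epsilon\rceil$. Then $g\epsilon\le2$, $h\ge1$ and $gh\le N$. Write $e_j$ for the $j$-th unit vector, and put $e_0=0$. Group privacy gives
$$\Pr[\mathcal M(x+ge_j)\in S]\le8\Pr[\mathcal M(x)\in S]+\frac1{2h},\tag{4}$$
because $e^2<8$ and $ge^2\delta\le g/(2N)\le1/(2h)$.

*(i) The bias depends little on one group of records.* Fix a probability vector $\pi$ on $[n]$. Draw $i_1,\dots,i_h$ independently, each equal to $0$ with probability $1/2$ and to $j$ with probability $\pi_j/2$. Let $x=g\sum_le_{i_l}$.

Let $\beta_j$ be the mean of $\mathcal M(x)-Wx$ when $i_1$ is set to $j$, and let $\bar\beta$ be the overall mean. The vectors $\beta_{i_l}-\bar\beta$, for $l=1,\dots,h$, are the $L^2$ projections of $\mathcal M(x)-Wx$ onto mutually orthogonal subspaces. So $h\,\mathbb E\|\beta_{i_1}-\bar\beta\|^2\le\omega$, and therefore
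$$\sum_j\pi_j\|\beta_j-\beta_0\|^2\le4\omega/h.\tag{5}$$

*(ii) An approximate factorization.* Put $x'=g\sum_{l\ge2}e_{i_l}$. Let $\mu_j$ be the joint law of $(x',o)$, where $o=\mathcal M(x'+ge_j)$. Let $f(x',o)=o-Wx'$. With $w_0=0$, we have for $0\le j\le n$
$$\int f\,d\mu_j=gw_j+\beta_j,\qquad\int\|f-gw_j\|^2\,d\mu_j\le\omega.$$

By (4), we can write $\mu_j=\ell_j\mu_0+\nu_j$. Here $0\le\ell_j\le8$, and $\nu_j$ is a positive measure of mass $\delta_j\le1/(2h)$. By Cauchy–Schwarz,
$$\int f\,d\nu_j=\delta_jgw_j+r_j,\qquad\|r_j\|^2\le\omega/(2h).$$
Solving for $w_j$ gives
$$w_j=y_j+\frac{\beta_0-\beta_j+r_j}{(1-\delta_j)g},\qquad y_j=\int f\cdot\frac{\ell_j-1}{(1-\delta_j)g}\,d\mu_0.$$

The map $\psi\mapsto\int f\psi\,d\mu_0$ from $L^2(\mu_0)$ to $\mathbb R^m$ has squared Hilbert–Schmidt norm at most $\omega$. Each $y_j$ is the image of a function of norm at most $14/g$. Hence the matrix $Y$ with columns $y_j$ has $\Gamma(Y)\le196\,\omega/g^2$. Together with (5), this gives
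$$\Gamma(Y)+h\sum_j\pi_j\|w_j-y_j\|^2\le(196+36)\,\omega/g^2\le232\,\epsilon^2\omega.$$

The left side is convex and coercive in $Y$, and linear in $\pi$. By the minimax theorem, one matrix $Y$ satisfies
$$\Gamma(Y)+h\|W-Y\|_{2,\infty}^2\le232\,\epsilon^2\omega.$$

*(iii) The projection.* Let $Y=B'A'$ be an optimal factorization. Let $P$ project onto the leading $h$ left singular vectors of $B'$, or onto its range if the rank is smaller. The operator norm of $(I-P)B'$ is at most $\sqrt{\Gamma(Y)/h}$.

By the triangle inequality and (2), both $\sqrt{\Gamma(PW)}$ and $\sqrt h\,\|(I-P)W\|_{2,\infty}$ are at most
$$\sqrt{\Gamma(Y)}+\sqrt h\,\|W-Y\|_{2,\infty}.$$
This holds for every $\omega>\mathrm{opt}(N)$. In particular $\mathrm{opt}(N)>0$, since $W\ne0$. Take $\omega=2\,\mathrm{opt}(N)$. ∎

**Proof of Lemma 4.** Let $B_1$ consist of the rows of $WA^\dagger$ that answer $W_1$. For every $v$, the vector $B_1a_{uv}$ is column $u$ of $W_1$. Hence so is $B_1\bar a_u$, and
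$$\Gamma(W_1)\le J(A)\max_u\|\bar a_u\|^2.$$
Put $\kappa=\sqrt{\Gamma(W_2)/\Gamma(W_1)}$. The triangle inequality gives $J(A)\le(1+\eta)(1+\kappa)^2\Gamma(W_1)$. So some $u$ satisfies
$$\|\bar a_u\|^2\ge(1+\eta)^{-1}(1+\kappa)^{-2}\ge1-\eta-2\kappa.$$
The average in the lemma is at most $1-\|\bar a_u\|^2$. ∎

**Proof of Lemma 5.** Let $\chi_T$ be the vector $(u^T)_u$. The indicator of $u_S=a$ equals $2^{-k}\sum_{T\subseteq S}a^Tu^T$. Therefore
$$V=W^TW=2^{-k}\sum_{|T|\le k}\binom{d-|T|}{k-|T|}\chi_T\chi_T^\top.$$
The vectors $\chi_T$ are orthogonal and have equal length. So $\Phi^T\Phi$ is the multiple of $V^{1/2}$ with unit diagonal, and $J(\Phi)=(\operatorname{tr}V^{1/2})^2/n$.

Write $W=OV^{1/2}$ with $O$ a partial isometry. For any feasible factorization $W=BA$,
$$\operatorname{tr}V^{1/2}=\langle B^TO,A\rangle\le\|B^TO\|_F\|A\|_F\le\|B\|_F\sqrt n.$$
Thus $\Phi$ is optimal. Equality forces $\|A\|_F^2=n$ and $B^TO=cA$ for some $c>0$. Then $V^{1/2}=O^TBA=cA^TA$, which determines $A^TA$. ∎

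## B. Analysis of General Workloads and Counting Queries

**Proof of Theorem 1.** Write $\omega=\mathrm{opt}(N)$. Take $P$ from Lemma 3, and put $\rho=\|(I-P)W\|_{2,\infty}$. Since $h\ge\epsilon N/4$,
$$\Gamma(PW)\le C\epsilon^2\omega,\qquad N\rho^2\le C\epsilon\omega.$$
Lemma 2 and the identity $\sigma^2\epsilon^2=2\Lambda$ now give
$$\mathrm{post}(A,N)\le C\sqrt{\Lambda\,\mathrm{raw}\,\omega}+C\left(\Lambda L\,\mathrm{raw}\,\omega^2\right)^{1/3}.\tag{6}$$
We also have $\mathrm{post}(A,N)\le\mathrm{raw}$. Apply $\min(\mathrm{raw},s)\le\mathrm{raw}^{1/4}s^{3/4}$, with $s$ the second term of (6). This proves the first bound.

For the second bound, (2) gives
$$\Gamma(W)\le2\Gamma(PW)+2r\rho^2\le C(1+r/h)\,\epsilon^2\omega.$$
Substituting in (6) yields
$$\mathrm{post}(A,N)\le C\Lambda L^{1/3}\sqrt{1+r/h}\;\omega.$$
This suffices when $h\ge r^{1/5}$. When $h<r^{1/5}$, output zero. The error is then at most
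$$N^2\|W\|_{2,\infty}^2\le N^2\big(\Gamma(PW)+\rho^2\big)\le Ch^2\omega\le Cr^{2/5}\omega.\qquad∎$$

**Proof of Theorem 2.** By (2), $\Gamma(W_1)=q$ and $\Gamma(W_2)=t$. So $q\le\Gamma(W)\le4q$.

To bound $\mathrm{opt}(N)$, measure the $q$ histogram queries and one copy of the last query, all scaled by $1/\sqrt2$. Apply Lemma 6 to the histogram. The total error is at most
$$2\sigma^2t+2N\sigma\sqrt L=O\big(\sigma^2t+\sigma^2(q/t)^{1/4}\sqrt{\ln q}\big)=O(\sigma^2t),$$
where the last step uses the lower bound on $t$.

For the lower bound, Lemma 4 gives a value $u$ with $\|a_{u0}-a_{u1}\|^2\le8\sqrt{t/q}$. Compare $N$ copies of $(u,0)$ with $N$ copies of $(u,1)$. The means of $y$ differ by at most $\sigma$, so the two laws have TV distance at most $1/2$. The true answers are at distance $N\sqrt t$.

Every estimator therefore has error at least $N^2t/16$ on one of the two databases. Finally, $N\ge\sigma(q/t)^{1/4}/6$. ∎

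**Proof of Theorem 3.** *(i) Upper bound.* Let $A$ be optimal. We have $\|W\|_{2,\infty}^2\le m$ and $\Gamma(W)\le m^2$. The linear estimator and Lemma 2 with $P=0$ give
$$\mathrm{post}(A,N)\le\min\left\{\sigma^2m^2,\ 3(\sigma^4N^2m^4L)^{1/3}\right\}.$$
Comparing with $\alpha^2N^2m$ gives the first two terms of $N^*$.

For $\eta>0$, stack $A/\sqrt{1+\eta}$ on top of $\sqrt{\eta/((1+\eta)m)}\;W$. This strategy is $\eta$-optimal. Its lower block yields $Wx$ with independent noise of variance at most $2\sigma^2m/\eta$. By Lemma 6 the error is at most $2\sigma Nm\sqrt{L/\eta}$, which gives the third term.

*(ii) Lower bound.* Let $H_q$ denote a Hadamard matrix of order $q$. Let $q$ be the largest power of two not exceeding $m/2$, and put $W_1=(\mathbf 1\mathbf 1^T+H_q)/2$. Since $q\ge4$,
$$\|W_1\|_*\ge(q^{3/2}-q)/2\ge q^{3/2}/4.$$
By (2), $\Gamma(W_1)\ge q^2/16\ge m^2/256$.

Let $\ell=\min\{\lfloor(\log_2n)/3\rfloor,\lfloor m/2\rfloor\}$, so that $\ell\ge3$. Let $s$ be the largest power of two not exceeding $\min\{1/(64\alpha^2),\,m/(2\ell)\}$. Put $r=s\ell$ and $t=\lfloor m/(2r)\rfloor$. Then
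$$c\min\{L/\alpha^2,\,m\}\le r\le m/2,\qquad m/4\le tr\le m/2.\tag{7}$$

Let $U_2=[s]\times\{\pm1\}^\ell$. For each $a\in[s]$ and $i\in[\ell]$, let $W_2$ contain $t$ copies of the query
$$(j,z)\mapsto\big(1+(H_s)_{aj}z_i\big)/2.$$
By (2), $\Gamma(W_2)\le r\cdot tr\le rm/2$.

The workload $W_1\sqcup W_2$ has at most $m$ rows and $qs2^\ell\le m^2n^{1/3}\le n$ columns. Pad it with zeros to size $m\times n$. Deleting the padded columns of a strategy preserves $\eta$-optimality, and we use no records in those cells.

Let $A$ be $\eta$-optimal. For some $u$, the average in Lemma 4 is at most
$$\nu=\min\{1,\ \eta+23\sqrt{r/m}\}.$$
Put $G=\lfloor\sigma\sqrt{\ell/(2\nu)}\rfloor$ and $N=\lfloor G\sqrt s/(8\alpha)\rfloor$. Then $G\ge1$ and $N\ge sG$.

Draw a uniform sign matrix $Z$ of size $s\times\ell$, with rows $Z_j$. The database contains $G$ copies of $(u,(j,Z_j))$ for each $j\in[s]$, and $N-sG$ fixed records. The rows are independent, so
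$$\mathbb E\|Ax-\mathbb EAx\|^2\le G^2s\nu\le\sigma^2r/2.$$
By Lemma 7, every estimator of $Z$ has squared error at least $r/2$.

Up to a known shift, the answers to $W_2$ are $t$ copies of $GH_sZ/2$. This linear map multiplies squared distances by $tG^2s/4$. Projecting any estimate of the answers onto its range gives an estimate of $Z$. Hence
$$\mathrm{post}^=(A,N)\ge\frac{tG^2s}{4}\cdot\frac r2\ge\frac{mG^2s}{32}>\alpha^2N^2m.$$
It follows that
$$\mathrm{sc}^=(A,\alpha)\ge\frac{G\sqrt s}{8\alpha}\ge c\,\frac{\sigma\sqrt r}{\alpha}\min\left\{\eta^{-1/2},\,(m/r)^{1/4}\right\}.$$
The right side increases with $r$. Substituting the lower bound on $r$ from (7) gives $cN^*$. ∎

## C. Analysis of Marginal Workloads

This section proves Theorem 4. By Lemma 5 we may take $A=\Phi$. Constants may depend on $k$.

Put $\mu=x/N$ and $t_j=\sum_u\mu(u)\phi_j(u)$. The vector $Wx/N$ is a linear function $\Psi(t)$ of $t=(t_0,\dots,t_k)$. Parseval's identity on each table gives, for arbitrary $t$,
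$$\|\Psi(t)\|^2=m\,4^{-k}\sum_j\binom kj\|t_j\|^2.$$
So estimating every $t_j$ with mean squared error $\alpha^2$ gives accuracy $\alpha$. Conversely, by projecting onto the range of $\Psi$, accuracy $\alpha$ gives estimates with
$$\mathbb E\|\hat t_j-t_j\|^2\le4^k\alpha^2\quad\text{for all }j.\tag{8}$$

Let $\odot$ denote the entrywise product. We have $\langle\Phi(u),\Phi(v)\rangle=K(u\odot v)$, where
$$K(z)=\sum_jp_j\binom dj^{-1}\sum_{|T|=j}z^T.$$
Here $|K|\le1$, and flipping one coordinate changes $K$ by at most $2k/d$. For uniform $z$, (3) gives
$$\mathbb EK=p_0=O(d^{-k/2}),\qquad\mathbb EK^2=\sum_jp_j^2\binom dj^{-1}=O(d^{-k}).\tag{9}$$

A *$\lambda$-biased record* has independent coordinates, each with mean $\lambda$.

### C.1 Lower Bound When the Size Is Not Known Exactly

Let $u$ be uniform. Then $\|\mathbb E\Phi(u)^{\otimes q}\|^2=\mathbb EK^q$, which is at most $\mathbb EK^2$ for $q\ge2$. By Lemma 8, (9) and $\sigma\ge1$,
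$$\mathrm{TV}(\Phi(u)+\sigma b,\ \sigma b)=O(d^{-k/4}/\sigma).$$

Compare the empty database with $N=\lfloor c\sigma d^{k/4}\rfloor$ independent uniform records. Adding one record at a time shows that the two laws of $y$ have TV distance at most $1/4$, if $c$ is small.

The values of $t_0$ are $0$ and $1$. For small $\alpha$, (8) would give a test that errs with probability at most $1/4$ in each case. Such a test requires TV distance at least $1/2$. Hence $\mathrm{sc}(A,\alpha)=\Omega(\sigma d^{k/4})$.

### C.2 Lower Bound for Known Size and $k=3$

Let $N$ be the largest multiple of nine not exceeding $c\sigma d^{3/4}$. Put $\lambda_i=1/2$ for $8N/9$ indices $i$, and $\lambda_i=-1$ for the rest. Then
$$\sum_i\lambda_i^3=0,\qquad\sum_i\lambda_i=N/3.$$

Draw $z$ uniformly from $\{\pm1\}^d$. Record $i$ is $z\odot u_i$, where the $u_i$ are independent and $\lambda_i$-biased. Given $z$, level $j$ of $\Phi x$ has mean $\sqrt{p_j}\,(\sum_i\lambda_i^j)\,\phi_j(z)$, which vanishes for $j=3$. The conditional total variance of $\Phi x$ is at most $N$.

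Let $a$ equal $N\sqrt{p_0}$ at level zero and vanish elsewhere. For small $c$,
$$\mathbb E\|\Phi x-a\|^2\le N^2(p_1+p_2)+N=O(N^2d^{-1/2}+N)\le\sigma^2d/2.$$
By Lemma 7, every estimator of $z$ has squared error at least $d/2$.

On the other hand, $\sqrt d\,t_1$ is the average record. Given $z$, it has mean $z/3$ and total variance at most $d/N$. If (8) held, the estimator $3\sqrt d\,\hat t_1$ would have error at most $18d\,(64\alpha^2+1/N)$. This is below $d/2$ for small $\alpha$ and large $d$. Hence $\mathrm{sc}^=(A,\alpha)=\Omega(\sigma d^{3/4})$.

### C.3 Lower Bound for Known Size and $k\ge4$

*(i) Two groups of records.* Put $g=k^2$. The map
$$\lambda\mapsto\Big(\sum_{i=1}^g\lambda_i^j\Big)_{j=1}^g$$
has a nonsingular Jacobian at points with distinct coordinates, by the Vandermonde determinant. By the inverse function theorem, there are $\lambda,\lambda'\in(-1,1)^g$, depending only on $k$, with
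$$\sum_i\lambda_i\ne\sum_i\lambda_i',\qquad\sum_i\lambda_i^j=\sum_i\lambda_i'^j\quad(2\le j\le g).\tag{10}$$

Let $S=\sum_{i=1}^g\Phi(u_i)$, where the $u_i$ are independent and $\lambda_i$-biased. Define $S'$ in the same way from $\lambda'$. Put $\Delta=d^{-(k-1)/4}$. We claim that
$$\mathrm{TV}(S+\sigma b,\ S'+\sigma b)=O(\Delta/\sigma).\tag{11}$$

*(ii) Low moments.* For an $s$-biased record $u$, let $M_q(s)=\mathbb E\,\Phi(u)^{\otimes q}$. This is a tensor-valued polynomial in $s$ of degree at most $kq$. Its norm is at most one on $[-1,1]$.

The law of $u$ has density $\prod_l(1+su_l)$ relative to the uniform law. So $M_q'(0)=\mathbb E[(\sum_lu_l)\Phi(u)^{\otimes q}]$ with $u$ uniform. For independent uniform $u,v,z$ and $q\ge1$,
$$\begin{aligned}
\|M_q'(0)\|^2&=\mathbb E\Big[\Big(\sum_lu_l\Big)\Big(\sum_lv_l\Big)K(u\odot v)^q\Big]\\
&=\mathbb E\Big[\Big(\sum_lz_l\Big)K(z)^q\Big]\le\sqrt{d\,\mathbb EK^2}=O(\Delta^2).
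\end{aligned}$$
The second step substitutes $v=u\odot z$ and averages over $u$. The third uses Cauchy–Schwarz and $|K|\le1$. The last uses (9).

For $q<k$, let $\kappa_q(s)$ be the $q$-th cumulant tensor of $\Phi(u)$. It is a fixed linear combination of tensor products of moments whose orders sum to $q$, with the indices permuted. So it has degree at most $kq\le g$ and norm $O(1)$ on $[-1,1]$. The product rule gives $\|\kappa_q'(0)\|=O(\Delta)$.

Cumulants add over independent summands. By (10), the $q$-th cumulants of $S$ and $S'$ therefore differ by exactly
$$\Big(\sum_i\lambda_i-\sum_i\lambda_i'\Big)\kappa_q'(0).$$
Put $Z=S-\mathbb ES$ and $Z'=S'-\mathbb ES'$. Expressing central moments through cumulants, we obtain
$$\|\mathbb ES-\mathbb ES'\|=O(\Delta),\qquad\|\mathbb EZ^{\otimes q}-\mathbb EZ'^{\otimes q}\|=O(\Delta)\quad(q<k).\tag{12}$$

*(iii) High moments.* Let $\tilde Z$ be an independent copy of $Z$. Then $\|\mathbb EZ^{\otimes q}\|^2=\mathbb E\langle Z,\tilde Z\rangle^q$ and $|\langle Z,\tilde Z\rangle|\le4g^2$.

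Given $\tilde Z$, the inner product is a centered function of $gd$ independent signs. Flipping one sign changes it by at most $4gk/d$. McDiarmid's bounded differences inequality gives $\mathbb E|\langle Z,\tilde Z\rangle|^k=O(d^{-k/2})$. Hence
$$\|\mathbb EZ^{\otimes q}\|^2\le(4g^2)^{q-k}\,O(d^{-k/2})\qquad(q\ge k),$$
with an implied constant independent of $q$. The same bound holds for $Z'$.

These bounds, (12) and Lemma 8 give $\mathrm{TV}(Z+\sigma b,Z'+\sigma b)=O(\Delta/\sigma)$. The difference of the means adds at most $\|\mathbb ES-\mathbb ES'\|/(2\sigma)$. This proves (11).

*(iv) The databases.* Let $N$ be the largest multiple of $g$ not exceeding $c\sigma/\Delta$. Form one database from $N/g$ independent groups of type $\lambda$, and another from groups of type $\lambda'$. Replace one group at a time. By (11), the two laws of $y$ have TV distance at most $1/4$, if $c$ is small.

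The number $\langle t_1,\mathbf 1\rangle/\sqrt d$ is the average of all $Nd$ signs in the database. Its variance is at most $1/(Nd)$. By (10), its two means differ by a positive constant depending only on $k$.

For small $\alpha$ and large $d$, (8) and Chebyshev's inequality would give a test that errs with probability at most $1/4$ in each case. This is impossible. Hence $\mathrm{sc}^=(A,\alpha)=\Omega(\sigma d^{(k-1)/4})$.

### C.4 Upper Bounds

The argument here is valid for all $k\ge2$. After rescaling, we observe $z_j=t_j+\sigma_jb_j$ with independent standard Gaussian vectors $b_j$, where
$$\sigma_j=\frac{\sigma}{N\sqrt{p_j}}=O\big(\sigma d^{(k-j)/4}/N\big).$$
We use the highest even level to find a subspace of constant dimension, and then denoise the other levels within it.

*(i) The highest even level.* Let $k'=2\lfloor k/2\rfloor$. Let $\hat t_{k'}$ be the projection of $z_{k'}$ onto $\operatorname{conv}\{\pm\phi_{k'}(u)\}$. Then $\|\hat t_{k'}\|\le1$, and Lemma 6 gives
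$$\beta^2:=\mathbb E\|\hat t_{k'}-t_{k'}\|^2=O(\sigma_{k'}\sqrt d).$$

*(ii) The subspace.* Let $\iota$ be the isometry that sends a vector indexed by $j$-sets to a symmetric tensor of order $j$. It places each entry, divided by $\sqrt{j!}$, at all orderings of its set, and puts zeros elsewhere.

Write $\bar u=u/\sqrt d$ and $T_j=\sum_u\mu(u)\bar u^{\otimes j}$. The unit tensors $\iota\phi_j(u)$ and $\bar u^{\otimes j}$ have inner product $1-O(1/d)$. So
$$\|\iota t_j-T_j\|=O(d^{-1/2}).$$

Fix an integer $R\le d$. View $\iota\hat t_{k'}$ as a $d\times d^{k'-1}$ matrix, and let $P$ project onto its leading $R$ left singular vectors. Put $Q=I-P$ and
$$\xi=R^{-1/2}+\|\iota\hat t_{k'}-T_{k'}\|.$$
The remaining singular values are at most $R^{-1/2}$. So every unit vector $v$ in the range of $Q$ satisfies
$$\sum_u\mu(u)\langle\bar u,v\rangle^{k'}=\langle T_{k'},v^{\otimes k'}\rangle\le\xi.$$

The exponent $k'$ is even, and $\mu$ is non-negative with mass at most one. Hölder's inequality therefore gives $v^TT_2v\le\xi^{2/k'}$. Since $T_2\succeq0$ and $\operatorname{tr}T_2\le1$, we conclude that $\|QT_2Q\|_F\le\xi^{1/k'}$.

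For $1\le j\le k$, it follows that
$$\begin{aligned}
\|(I-P^{\otimes j})T_j\|^2&\le j\sum_{u,v}\mu(u)\mu(v)\langle\bar u,Q\bar v\rangle\langle\bar u,\bar v\rangle^{j-1}\\
&\le j\Big(\sum_{u,v}\mu(u)\mu(v)\langle\bar u,Q\bar v\rangle^2\Big)^{1/2}\\
&=j\,\|QT_2Q\|_F\le j\,\xi^{1/k'}.
\end{aligned}$$
The first step bounds $I-P^{\otimes j}$ by the sum of the $j$ operators that apply $Q$ to one factor. The second uses Cauchy–Schwarz and $|\langle\bar u,\bar v\rangle|\le1$.

*(iii) The other levels.* For $j\ge1$ with $j\ne k'$, put $\hat t_j=\iota^TP^{\otimes j}\iota z_j$. The projection $P^{\otimes j}$ has rank $R^j$ and is independent of $b_j$. Hence
$$\mathbb E\|\hat t_j-t_j\|^2\le2j\left(R^{-1/2}+\beta+O(d^{-1/2})\right)^{1/k'}+O(1/d)+R^j\sigma_j^2.$$

Choose $R$ to be a large constant depending on $k$ and $\alpha$. For large $d$, every level $j\ge1$ then has error at most $\alpha^2$, provided that $\sigma_{k'}\sqrt d$ and $\sigma_1,\dots,\sigma_k$ are small enough constants. This holds whenever
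$$N\ge C\sigma\max\left\{d^{(k-k'+2)/4},\ d^{(k-1)/4}\right\},$$
where $C$ depends on $k$ and $\alpha$. The maximum is $d^{1/2}$ for $k=2$ and $d^{\max(3,k-1)/4}$ for $k\ge3$.

If the size is exactly $N$, then $t_0=1$ is known, and the bound on $\mathrm{sc}^=$ follows. Otherwise we estimate $t_0$ by $z_0$. This requires $\sigma_0\le\alpha$, which holds for $N\ge C\sigma d^{k/4}$. That condition also implies the previous one, so the bound on $\mathrm{sc}$ follows. This completes the proof of Theorem 4. ∎
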